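# Tensorized Spectral Filtering for Switching Dynamics: Optimal Regret and a Sharp Context Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which time-varying systems tensorized spectral filters can learn, and how much context they need. For symmetric, marginally stable systems that cycle through $m$ non-commuting phases with period $P$, filters with three tensor factors attain regret $O(m^3\log^7T)$, independently of the hidden dimension and of $P$. We prove a matching lower bound for all algorithms. Length generalization has a sharp threshold, whose constant is determined by the logarithmic capacity of the regular $m$-gon. Without periodicity, two matrices already force polynomial regret.

## 1 Introduction

Spectral filtering predicts a symmetric linear dynamical system (LDS) at a cost that depends on neither its hidden dimension nor its spectral gap (Hazan et al., 2017). The reason is that the system splits into scalar modes, and a few fixed filters approximate all of them. This reasoning fails once the dynamics change over time. Different transition matrices need not share eigenvectors, and their product can be non-normal, with complex eigenvalues.

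In their study of length generalization, Marsden et al. (2024) introduce *tensorized spectral filters* $\phi_i\otimes\phi_j$. They remark that such filters suggest dynamics which change at regular intervals, but their guarantees concern time-invariant systems only. We take the remark as our starting point: **can tensorized spectral filters learn a system that really switches, and do they still length generalize?**

For periodic switching the answer to both questions is yes. The filters have to be aligned with the schedule, and they need a third factor. With these changes they are minimax optimal.

### 1.1 Our Contributions

We consider **online sequence prediction** with squared loss over horizon $T$. The benchmark is the class of systems that cycle through $m\ge2$ phases on a known schedule of period $P$. Each phase has its own transition matrix $0\preceq A_a\preceq I$, and the hidden dimension is unrestricted.

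**Theorem 1** (simplified from Theorem 8). *For bounded scalar inputs and outputs, tensorized spectral filtering has regret $O(m^3\log^7T)$. If the phase lengths and the number of periods are at least $T^{\Omega(1)}$, and $m$ is at most a small power of $T$, every algorithm has regret $\Omega(m^3\log^7T)$.*

Our second result determines the context that the learner needs. Define

$$\rho_m=\left(\frac{\Gamma(1+1/m)}{\Gamma(1-1/m)\,\Gamma(1+2/m)}\right)^{m},\qquad L^*=\frac{P\log(PT)}{2\log(1/\rho_m)}.$$

Here $\rho_2=1/4$ and $\rho_3\approx0.39$. For large $m$, $L^*\sim\frac{3}{2\pi^2}\,mP\log(PT)$.

**Theorem 2** (simplified from Theorem 9). *On noiseless data with bounded outputs, context $L^*+3P$ suffices for Asymmetric-Regret $\mathrm{poly}(m,\log T)$, with $\mathrm{poly}(m,\log T)$ weight updates. With context $(1-\varepsilon)L^*$, even a learner that knows the system suffers Asymmetric-Regret $\min\{T/P,(PT)^\varepsilon\}/\mathrm{poly}(m,\log T)$, unless it updates its weights $\Omega(T/L^*)$ times.*

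Thus the context must cover about $m\log T$ whole periods. Finally, the periodicity assumption cannot simply be dropped.

**Theorem 3.** *For all large $T$ there is a non-periodic schedule with two phases on which every algorithm, knowing the schedule, has expected regret $\Omega(T^{1/10})$. This holds even against systems with $0\preceq A_a\preceq I/2$.*

### 1.2 Related Work

Spectral filtering was extended to asymmetric time-invariant systems by Hazan et al. (2018). Marsden and Hazan (2025, 2026) shorten the memory of such systems with Chebyshev and Faber polynomials. The later paper obtains polylogarithmic loss on noiseless data, given a bound on the eigenvector condition number. Our short-context algorithm borrows their preconditioning idea. Ran-Milo et al. (2026) allow general modes and pay for the number of difficult ones.

A periodic system becomes time-invariant if each period is treated as one step. However, this multiplies the input and output dimensions by $P$, and the transition matrix need not be diagonalizable. The results above therefore give bounds that are at best polynomial in $P$. Online control of time-varying systems (Minasyan et al., 2021) assumes a stability margin. We know of no earlier guarantee for switching systems that is free of the dimension, the gap and the period.

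The geometry we use has been studied elsewhere. Delyon and Delyon (1999) bounded functions of products of projections through the numerical range, and Swartworth et al. (2023) determined the union of those ranges. The $m$-th power of the regular $m$-gon is the set of Bargmann invariants of order $m$ (Li and Tan, 2025; Pratapsi et al., 2025). Lemma 10 is an operator version of this last fact, and the vectors in Lemma 14(i) are due to Oszmaniec et al. (2024).

## 2 Background and Setting

In round $t=0,\dots,T-1$, where $T\ge10$, the learner sees $u_t\in\mathbb R^d$ with $\|u_t\|\le1$ and predicts $\hat y_t$. It then sees $y_t\in[-1,1]$ and pays $(\hat y_t-y_t)^2$. A *schedule* assigns a phase $a(t)\in\{0,\dots,m-1\}$ to each round.

**Definition 4** (Switched symmetric system). A system in the class $\mathcal S$ has matrices $0\preceq A_a\preceq I$ and $\|B_a\|,\|C_a\|\le1$, in any finite hidden dimension. From $x_{-1}=0$ it evolves as

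$$x_t=A_{a(t)}x_{t-1}+B_{a(t)}u_t,\qquad y^G_t=C_{a(t)}x_t=\sum_{s\le t}G(t,s)u_s .$$

We call $G$ its kernel. *Regret* is the learner's total loss minus $\inf_{G\in\mathcal S}\sum_t(y_t^G-y_t)^2$.

Except in Theorem 3, the schedule is periodic. Time is divided into *runs* $r=0,1,\dots$. Run $r$ has phase $a=r\bmod m$ and length $\ell_a\ge1$, and $P=\sum_a\ell_a\le T$. Let $r(t)$ be the run containing $t$. Let $i(t)$ and $l(t)$ count the steps of that run before and after $t$, respectively.

Suppose $a(t)=a$ and $a(s)=b$. Within one run, $G(t,s)=C_aA_a^{t-s}B_a$. If $r(s)<r(t)$, write $r(t)-r(s)-1=jm+e$ with $0\le e<m$. This defines $j=j(t,s)$, while $e$ depends only on $(a,b)$. Put $E_a=A_a^{\ell_a}$, with indices modulo $m$. Then

$$G(t,s)=C_aA_a^{\,i(t)+1}\,\Pi_a^{\,j}\,F_{ab}\,A_b^{\,l(s)}B_b,\qquad \Pi_a=E_{a-1}\cdots E_{a-m},\quad F_{ab}=E_{a-1}\cdots E_{a-e}.\tag{1}$$

### 2.1 Context Length and Asymmetric-Regret

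**Definition 5.** A *predictor with context $L$* is any function of $t$, $u_{t-L},\dots,u_t$ and $y_{t-L},\dots,y_{t-1}$. A learner with context $L$ uses such a predictor in every round, and *updates* whenever it changes predictor. Following Marsden et al. (2024), its *Asymmetric-Regret* is its regret against the full-context class $\mathcal S$.

Any lower bound on the context has to limit the updates. Otherwise the learner could compute a full-context prediction and output it through a constant predictor.

### 2.2 Spectral Filtering

Fix an integer $N$ with $\max\{10,P,T/P\}\le N\le T$, and let $\mu_\alpha=(1-\alpha)(1,\alpha,\dots,\alpha^{N-1})$. The spectral filters $\phi_1,\dots,\phi_N$ are orthonormal eigenvectors of $\int_0^1\mu_\alpha\mu_\alpha^\top\,d\alpha$, with entries $\phi_h(0),\dots,\phi_h(N-1)$. Their decreasing eigenvalues satisfy $\sigma_h=O(e^{-ch/\log N})$ (Hazan et al., 2017, Lemma E.2). Throughout, $c>0$ denotes an absolute constant.

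### 2.3 The Regular Polygon

Let $\omega=\exp(2\pi\sqrt{-1}/m)$, and define

$$Q_m=\operatorname{conv}\{1,\omega,\dots,\omega^{m-1}\},\qquad \Omega_m=\{w^m:w\in Q_m\}.$$

We parametrize one edge of $Q_m$ by $w(\tau)=1-\tau+\tau\omega$ for $\tau\in[0,1]$. Note that

$$|w(\tau)|^2=1-\tau(1-\tau)|1-\omega|^2,\qquad 4/m\le|1-\omega|\le2\pi/m.\tag{2}$$

We use three classical facts.

- The logarithmic capacity of $Q_m$ is $\rho_m^{1/m}$ (Ransford, 1995, Table 5.1). Hence $\Omega_m\supseteq[0,1]$ has capacity $\rho_m\in[1/4,1)$. Expanding $\log\Gamma$ gives $\log(1/\rho_m)=\pi^2/(3m)+O(m^{-2})$.
- Every monic polynomial of degree $n$ has maximum modulus at least $\rho_m^{n/m}$ on $Q_m$ (Ransford, 1995, §5.5).
- Since $Q_m$ is convex, its monic Faber polynomial of degree $n$ has modulus at most $2\rho_m^{n/m}$ on $Q_m$ (Kővari and Pommerenke, 1967).

## 3 Tensorized Spectral Filtering for Switching Systems

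Three clocks appear in (1): the time $l$ from the input to the end of its run, the number $j$ of full periods since then, and the time $i$ spent in the current run. We give each clock one tensor factor.

**Definition 6** (Aligned tensorized features). The feature vector $X_t$ consists of the blocks

$$X_t[a,h]=\sum_{s\le t,\ r(s)=r(t)}\phi_h(t-s)\,u_s,$$

$$X_t[a,b,h_1,h_2,h_3]=\phi_{h_1}(i(t))\sum_{s:\ a(s)=b,\ r(s)<r(t)}\phi_{h_2}(j(t,s))\,\phi_{h_3}(l(s))\,u_s$$

for $a=a(t)$. The blocks with $a\ne a(t)$ are zero. The indices satisfy $h,h_1,h_3\le k$ and $h_2\le mk$, and none exceeds $N$.

The second sum applies the filter $\phi_{h_2}\otimes\phi_{h_3}$ to the inputs of phase $b$. The dimension is $D\le d(mk+m^3k^3)$. Each input contributes a vector of norm at most one, so $\|X_t\|\le T$.

**Theorem 7** (Representation). *For every constant $K\ge1$ there is $k=O(K\log^2T)$ with the following property. Each $G\in\mathcal S$ has a weight vector $M^*$ with $\|M^*\|^2\le2T^8$ such that $|y_t^G-\langle M^*,X_t\rangle|\le T^{-K}$ for all inputs and all $t$.*

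Both algorithms below use this $k$ for a large absolute constant $K$, so that $D=O(dm^3\log^6T)$. Both use $\lambda=T^{-8}$. The first is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), run on our features.

> **Algorithm 1: Aligned Tensorized Spectral Filtering.** In round $t$, compute $X_t$ and predict
> $$\hat y_t=X_t^\top\Big(\lambda I+\sum_{s\le t}X_sX_s^\top\Big)^{-1}\sum_{s<t}y_sX_s .$$

**Theorem 8.**

*(a) On every sequence, Algorithm 1 has regret $O(dm^3\log^7T)$.*

*(b) Fix $\kappa>0$ and $d=1$. Suppose that $\min_a\ell_a\ge T^\kappa$, $T/P\ge T^\kappa$ and $m\le T^{\kappa/100}$, and that $T$ is large in terms of $\kappa$. Then every algorithm, possibly randomized, has expected regret $\Omega(\kappa^7m^3\log^7T)$ on some sequence with $y_t=\pm1$.*

The proofs are in Appendices A and B. The argument for (a) turns any $D'$ features that satisfy Theorem 7, with polynomially bounded norms, into regret $O(D'\log T)$. By (b), $\Omega(m^3\log^6T)$ features are therefore necessary. In particular, two factors with $O(\log^2T)$ filters each are not enough.

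## 4 Learning with a Short Context

To shorten the context we add autoregressive terms at multiples of the period. Let $n=\lceil L^*/P\rceil$ and $L=(n+2)P$. By the symmetries of $Q_m$, its monic Faber polynomial of degree $m(n-1)$ has the form $q(w^m)$ with $q$ real. Put

$$p(z)=(z-1)q(z)=\sum_{\nu=0}^np_\nu z^{n-\nu}.$$

For a sequence $\xi$ that vanishes at negative times, define

$$(\Phi\xi)_t=\sum_{\nu=0}^np_\nu\big(\xi_{t-\nu P}-\mathbf 1\{i(t)\ge1\}\,\xi_{t-\nu P-1}\big).$$

Since $p_0=1$, the quantity $(\Psi\xi)_t=\xi_t-(\Phi\xi)_t$ involves only earlier terms. A superscript $[t]$ means that the inputs before time $t-L$ have been replaced by zero.

> **Algorithm 2: Tensorized Spectral Filtering with Limited Context.** Start with $M=0$ and $V=\lambda I$. In round $t$:
> 1. Compute $Z_t=(\Phi X^{[t]})_t$. Predict $(\Psi y)_t+\langle M,Z_t\rangle$, clipped to $[-1,1]$.
> 2. Observe $y_t$. Set $z_t=(\Phi y)_t$ and $V_t=\lambda I+\sum_{s\le t}Z_sZ_s^\top$.
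> 3. If $\det V_t>2\det V$, set $V=V_t$ and update $M$ to the minimizer of $\lambda\|M\|^2+\sum_{s\le t}(z_s-\langle M,Z_s\rangle)^2$.

**Theorem 9.** *Suppose that the outputs are generated by a system in $\mathcal S$ and lie in $[-1,1]$.*

*(a) Algorithm 2 has context at most $L^*+3P$. Its Asymmetric-Regret and its number of updates are both $O(dm^3\log^7T)$.*

*(b) Let $0<\varepsilon<1$, $L\le(1-\varepsilon)L^*$ and $T\ge L^*+4P$. There are a system with $d=O(m\log T)$ and a distribution on inputs for which the following holds. Every learner with context $L$ and at most $T/(8L^*+32P)$ updates, even one that knows the system, has expected Asymmetric-Regret*

$$\Omega\left(\frac{\min\{T/P,\ (PT)^\varepsilon\}}{m^5\log^3T}\right).$$

The proof is in Appendix C.

### 4.1 High Level Proof Overview

The main obstacle is that $\Pi_a$ is not normal. We show that, up to contractive factors, it is a block of the $m$-th power of a matrix whose numerical range lies in $Q_m$. Polynomials in $\Pi_a$ are then controlled by their values on $\Omega_m$, in any dimension.

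A harmonic measure argument shows that the usual filters work on $\Omega_m$ if we take $m$ times as many. This yields Theorem 7. The smallest monic polynomials of degree $n$ on $\Omega_m$ have size about $\rho_m^n$, which yields both parts of Theorem 9.

For the regret lower bound, we build small systems that run the three clocks at independent rates. They carry $\Omega(m^3\log^6T)$ well-conditioned parameters, and each parameter costs $\Omega(\log T)$ to learn.

## 5 Discussion

Periodic switching gives tensorized spectral filters a natural class of systems on which they are optimal. For Algorithm 1 the schedule need not be known. Exponential weights over clipped copies, one for each of the at most $T^m$ schedules, adds only $O(m\log T)$ regret, although it is efficient only for fixed $m$.

Our lower bounds for periodic schedules let $B_a$ and $C_a$ depend on the phase, and Theorem 9(b) uses vector inputs. We have not determined the context threshold for scalar inputs or for noisy outputs. Nested cycles, which lie between Theorems 1 and 3, are a natural target for filters with more factors.

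## A Representation and the Regret Upper Bound

Let $f_h(z)=\sum_{s<N}\phi_h(s)z^s$. By orthonormality,

$$z^s=\sum_{h=1}^N\phi_h(s)f_h(z)\qquad(0\le s<N).\tag{3}$$

Also, $\|f_h(Y)\|\le\|\phi_h\|_1\le\sqrt N$ for every contraction $Y$. We need two lemmas, which are proved in Section A.1.

**Lemma 10.** *If $0\preceq E_1,\dots,E_m\preceq I$ and $\Pi=E_1\cdots E_m$, then every polynomial $f$ satisfies $\|\Pi f(\Pi)\|\le(1+\sqrt2)\max_{\Omega_m}|f|$.*

**Lemma 11.** *For $0\preceq A\preceq I$ and $\Pi$ as above,*

$$\|f_h(A)\|=O(T^5e^{-ch/\log T}),\qquad \|f_h(\Pi)\|=O(T^5e^{-ch/(m\log T)}).$$

**Proof of Theorem 7.** Set

$$M^*[a,h]=C_af_h(A_a)B_a,\qquad M^*[a,b,h_1,h_2,h_3]=C_aA_af_{h_1}(A_a)\,f_{h_2}(\Pi_a)\,F_{ab}\,f_{h_3}(A_b)B_b .$$

There are at most $2T^5$ blocks, each of squared norm at most $T^3$.

The exponents $i,j,l$ in (1), and the lags within a run, are all less than $N$. Expand $A_a^i$, $\Pi_a^j$ and $A_b^l$ by (3), and truncate after $k$, $mk$ and $k$ terms respectively. Do the same for $A_a^{t-s}$ within a run. The resulting output is exactly $\langle M^*,X_t\rangle$.

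By Lemma 11, each truncation has error $\delta=O(T^6e^{-ck/\log T})$. A suitable $k=O(K\log^2T)$ makes $\delta\le T^{-K-1}/7$. All the exact factors are contractions, so each $G(t,s)$ changes by at most $(1+\delta)^3-1\le7\delta$. Summing over $s$ finishes the proof. ∎

**Proof of Theorem 8(a).** When $|y_t|\le1$, the Vovk–Azoury–Warmuth bound states that for every $M$,

$$\sum_t(\hat y_t-y_t)^2\le\sum_t(\langle M,X_t\rangle-y_t)^2+\lambda\|M\|^2+\log\det\Big(I+\lambda^{-1}\sum_tX_tX_t^\top\Big).$$

Take $M=M^*$, with $K\ge3$. Since $|y_t^G|\le T$, the first term exceeds the loss of $G$ by at most one. The second term is at most two. The third is at most $D\log(1+T^{11})$. ∎

### A.1 Products of Positive Contractions

**Proof of Lemma 10.** On $m$ copies of the complexified state space, let $U$ be the cyclic shift $(Ux)_a=x_{a+1}$. Put $H=\operatorname{diag}(E_1^{1/2},\dots,E_m^{1/2})$ and $Y=HUH$.

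The unitary $U$ satisfies $U^m=I$, so its numerical range lies in $Q_m$. For a unit vector $x$ we have $\langle Yx,x\rangle=\langle UHx,Hx\rangle$ with $\|Hx\|\le1$. As $0\in Q_m$, the numerical range of $Y$ also lies in $Q_m$.

Crouzeix and Palencia (2017) prove that $\|g(Y)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ on the numerical range, for every polynomial $g$. Hence $\|f(Y^m)\|\le(1+\sqrt2)\max_{\Omega_m}|f|$.

The matrix $Y^m$ is block diagonal, with first block $\tilde\Pi=E_1^{1/2}E_2\cdots E_mE_1^{1/2}$. The lemma follows from

$$\Pi f(\Pi)=E_1^{1/2}f(\tilde\Pi)\,E_1^{1/2}E_2\cdots E_m.\qquad∎$$

**Proof of Lemma 11.** A polynomial $g$ of degree at most $N$ satisfies, on $[0,1]$,

$$\|g\|_\infty\le(N+1)\|g\|_{L^2},\qquad \|g'\|_\infty\le2N^2\|g\|_\infty .$$

The first bound follows from the Legendre expansion, and the second is Markov's inequality. The polynomial $(1-\alpha)f_h(\alpha)$ vanishes at $1$ and has squared $L^2$ norm $\sigma_h$. Hence $\max_{[0,1]}|f_h|\le4N^3\sqrt{\sigma_h}$, which proves the first claim.

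Write $f_h(z)=f_h(0)+zg(z)$. Markov's inequality gives $\max_{[0,1]}|g|\le8N^5\sqrt{\sigma_h}$, and $|g|\le\sqrt N$ on the unit disc. So for some $R=O(T^5)$ and $\epsilon=e^{-ch/\log T}$, we have $|g|\le R$ on the disc and $|g|\le R\epsilon$ on $[0,1]$. By Lemma 10, it remains to show that

$$\max_{\Omega_m}|g|\le R\epsilon^{1/m}.\tag{4}$$

For $m=2$ this is immediate, because $\Omega_2=[0,1]$. For $m\ge3$, let $\psi(w)$ be the harmonic measure, in the unit disc, of the long arc between $1$ and $\omega$. Consider the sector $\{|w|<1,\ 0<\arg w<2\pi/m\}$. The inequality

$$\log|g(w^m)/R|\le\psi(w)\log\epsilon$$

holds on its two radii, where $w^m\in[0,1]$ and $\psi\le1$. It also holds on its open arc, where $\psi=0$. By the extended maximum principle it holds throughout the sector.

The chord $[1,\omega]$ meets the short arc at angle $\pi/m$, so $\psi=1/m$ on the chord. By rotation, $|g(w^m)|\le R\epsilon^{1/m}$ on the boundary of $Q_m$, and hence on $Q_m$. This is (4). ∎

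## B Regret Lower Bounds

It is convenient to allow *complex systems*, with Hermitian $0\preceq A_a\preceq I$ and complex $B_a,C_a$ of norm at most one. Their kernels have three closure properties.

- If $\sum_q|c_q|\le1$, then $\sum_qc_qG_q$ is a kernel. Take the direct sum, and scale the $q$-th input and output maps by $|c_q|^{1/2}$ and $c_q|c_q|^{-1/2}$.
- For $d=1$, pointwise products of kernels are kernels. Take the tensor product.
- The real part of a kernel belongs to $\mathcal S$. Regard $\mathbb C^n$ as $\mathbb R^{2n}$.

We use three lemmas, which are proved in Section B.1. The first is a form of the standard redundancy bound from universal coding.

**Lemma 12.** *Fix any schedule and inputs. Let $y^{(1)},\dots,y^{(D)}$ be outputs of complex systems, all bounded by $2$. Let $I_1,I_2,\dots$ be disjoint sets of $R$ rounds each, and put $W_{\nu q}=R^{-1}\sum_{t\in I_\nu}y_t^{(q)}$. If $\|Wx\|\ge\chi\|x\|$ for all $x\in\mathbb C^D$, then every algorithm has expected regret at least*

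$$\frac38\,D\log\frac{R\chi^2}{140D^2}$$

*on some sequence with $y_t=\pm1$.*

**Lemma 13.** *Let $z_1,\dots,z_K$ be distinct points of the open unit disc such that*

$$\frac{(1-|z_p|^2)(1-|z_q|^2)}{|z_p-z_q|^2}\le\frac{\Lambda^2}{(p-q)^2}\qquad(p\ne q).$$

*Then the matrix $(z_q^j)_{j\ge0,\,q\le K}$ has least singular value at least $e^{-\pi\Lambda}/\sqrt K$.*

**Lemma 14.** *Let $\tau\in[0,1]$ and $w=w(\tau)$.*

*(i) Put $v_a=(\sqrt{1-\tau},\sqrt\tau\,\omega^{-a})^\top$. The system $A_a=v_av_a^*$, $B_a=v_a$, $C_a=v_a^*$ has kernel $w^{r(t)-r(s)}$.*

*(ii) Fix phases $a,b$, a number $0<\eta\le1/4$, and $\alpha,\alpha'\in[1/2,1)$ with $\alpha^{\ell_a},(\alpha')^{\ell_b}\le1/2$. Put $\beta=(1-\eta)^2w^m$. Some complex system has a kernel that vanishes unless $a(t)=a$ and $a(s)=b$. For such pairs with $r(s)<r(t)$, the kernel equals*

$$\gamma\,\alpha^{i(t)}\beta^{j(t,s)}(\alpha')^{l(s)},$$

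*where $\gamma$ is a constant with $\eta|w|^m/9\le|\gamma|\le1$.*

**Proof of Theorem 8(b).** Let $S=T^{\kappa/100}$, which we may assume is large. Then $m\le S$, and both $\ell_a$ and $T/P$ are at least $S^{100}$. Put

$$\eta=S^{-3},\qquad J=\lceil S^4\rceil,\qquad \Lambda=\pi^{-1}\log S.$$

*Choice of rates.* For $\tau\in[S^{-2},S^{-1}]$, let $\alpha(\tau)=1-\tau$ and $\beta(\tau)=(1-\eta)^2w(\tau)^m$. If $\tau/\tau'=e^x$, then $\tau\tau'/(\tau-\tau')^2\le1/x^2$. So for the points $\alpha(\tau),\alpha(\tau')$, the ratio in Lemma 13 is at most $4/x^2$.

For the points $\beta$, equation (2) and $\eta\le\tau/m$ give

$$1-|\beta(\tau)|^2\le4\eta+4\pi^2\tau/m\le44\tau/m.$$

Moreover, $\frac{d}{d\tau}w^m=-m(1-\omega)w^{m-1}$, where $m|1-\omega|\ge4$ and $|w^{m-1}-1|\le2\pi\tau\le1/4$. Hence $|\beta(\tau)-\beta(\tau')|\ge2|\tau-\tau'|$, and the ratio is at most $(22/m)^2/x^2$.

Space the values of $\log\tau$ by $2/\Lambda$ for the $\alpha$'s, and by $22/(m\Lambda)$ for the $\beta$'s. This gives $K_1=\Theta(\log^2S)$ values of $\alpha$ and $K_2=\Theta(m\log^2S)$ values of $\beta$. Both families satisfy Lemma 13, and $K_1,K_2\le S^2$.

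The $J$-th power of each of these points has modulus at most $e^{-S}$. Therefore the Vandermonde matrices $V_\alpha,V_\beta$ formed from the powers $0,\dots,J-1$ have least singular values at least $S^{-2}/2$.

Apply Lemma 14(ii) to every tuple $(a,b,\alpha,\beta,\alpha')$. We obtain

$$D=m^2K_1^2K_2=\Theta(m^3\log^6S)\le S^4$$

systems. Since $|w|^m\ge1/2$, each has $|\gamma|\ge\eta/18$.

*Choice of inputs.* Divide time into trials of $J+1$ periods. A trial of type $(b,l)$, with $0\le l<J$, has a single nonzero input. It is $u_s=1$, at the time $s$ in the trial's first period with $a(s)=b$ and $l(s)=l$. There are $mJ$ types, so each can be repeated $R=\lceil S^{90}\rceil$ times. Any remaining inputs are zero.

For each phase $a$ and all $0\le i,j<J$, the trial contains exactly one time $t$ with $r(t)>r(s)$, $a(t)=a$, $i(t)=i$ and $j(t,s)=j$. Collect these times over the $R$ repetitions into a set $I_{(a,b,i,j,l)}$.

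An impulse from $g\ge1$ trials earlier has $j\ge gJ$, so it contributes at most $e^{-gS}$. Thus all outputs are bounded by $2$. Up to an error of $2e^{-S}$ in each entry, the matrix $W$ of Lemma 12 is block diagonal over $(a,b)$, with blocks

$$(V_\alpha\otimes V_\beta\otimes V_\alpha)\operatorname{diag}(\gamma).$$

These blocks have least singular value at least $S^{-9}/144$. The dimensions of $W$ are polynomial in $S$, so we may take $\chi=S^{-10}$. Then $R\chi^2/(140D^2)\ge S$, and Lemma 12 gives regret at least $\frac38D\log S$. ∎

**Proof of Theorem 3.** Let $n=\lfloor(\log_2T)/10\rfloor$. Take an orthonormal basis $e_v$ indexed by binary words of length at most $n$. Let $U_ae_v=e_{va}$, or $0$ if $v$ has length $n$. Put

$$A_a=(2I+U_a+U_a^\top)/8,\qquad B_a=e_\emptyset,$$

so that $0\preceq A_a\preceq I/2$. Taking $C_0=C_1=e_v^\top$ for each word $v$ of length $n$ gives $D=2^n$ systems.

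Divide time into trials of $5n$ steps. A trial for a word $v'$ of length $n$ starts with a unit impulse, and the phases of its next $n$ steps spell $v'$. All other inputs and phases are $0$. Repeat each word $R=\lfloor T/(5n2^n)\rfloor$ times, and let $I_{v'}$ contain the rounds $n$ steps after its impulses.

In those rounds the current impulse contributes $8^{-n}\mathbf 1\{v=v'\}$ to the output of system $v$. Earlier impulses contribute at most $2^{1-5n}$. Hence $\|W-8^{-n}I\|\le2^{1-4n}$, and we may take $\chi=8^{-n}/2$. All outputs are bounded by $2$.

Now $R\chi^2/D^2=\Omega(2^n/n)$, so Lemma 12 gives regret $\Omega(2^n)=\Omega(T^{1/10})$. The comparator in its proof is a direct sum of these systems, so it also satisfies $A_a\preceq I/2$. ∎

### B.1 Proofs of the Lemmas

**Proof of Lemma 12.** The real-linear map $x\mapsto\operatorname{Re}(Wx)$ has matrix $\tilde W=[\operatorname{Re}W,-\operatorname{Im}W]$, and

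$$\tilde W\tilde W^\top=\tfrac12\big(WW^*+\overline{WW^*}\big)\succeq\tfrac12WW^*.$$

So $\|\operatorname{Re}(Wx)\|\ge\chi\|x\|/\sqrt2$ on some real $D$-dimensional subspace of $\mathbb C^D$. In orthonormal coordinates on that subspace, draw $x$ uniformly from $[-\frac1{4D},\frac1{4D}]^D$. Then $\sum_q|x_q|\le1/4$. Therefore $f_t=\operatorname{Re}\sum_qx_qy_t^{(q)}$ is the output of a system in $\mathcal S$, and $|f_t|\le1/2$.

Given $x$, draw independent $y_t=\pm1$ with means $f_t$. Condition on the algorithm's own randomness, and let $g_t$ be $\hat y_t$ clipped to $[-1/2,1/2]$. The expected regret is at least

$$\sum_t\mathbb E(\hat y_t-f_t)^2\ge\sum_t\mathbb E(g_t-f_t)^2.$$

The relative entropy between signs with means $f_t$ and $g_t$ is at most $(f_t-g_t)^2/(1-g_t^2)\le\frac43(f_t-g_t)^2$. By the chain rule, the expected sum of these relative entropies is at least the mutual information $I(x;y)$. So the expected regret is at least $\frac34I(x;y)$.

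Given $x$, the averages of $y_t$ over the sets $I_\nu$ are independent. They have mean $\operatorname{Re}(Wx)$ and variances at most $1/R$. Least squares therefore gives an unbiased estimate $\hat x$ with covariance at most $\frac{2}{R\chi^2}I$. Since Gaussians maximize differential entropy,

$$I(x;y)\ge h(x)-h(x-\hat x)\ge D\log\frac1{2D}-\frac D2\log\frac{4\pi e}{R\chi^2}\ge\frac D2\log\frac{R\chi^2}{140D^2}.\qquad∎$$

**Proof of Lemma 13.** Fix $p$, and let $b(z)=\sum_jb_jz^j$ be the Blaschke product with zeros $z_q$ for $q\ne p$. Then $\sum_j|b_j|^2=1$, and

$$|b(z_p)|^{-2}=\prod_{q\ne p}\left(1+\frac{(1-|z_p|^2)(1-|z_q|^2)}{|z_p-z_q|^2}\right)\le\prod_{n\ge1}\left(1+\frac{\Lambda^2}{n^2}\right)^2=\left(\frac{\sinh\pi\Lambda}{\pi\Lambda}\right)^2\le e^{2\pi\Lambda}.$$

If $\xi_j=\sum_qx_qz_q^j$, then $\sum_jb_j\xi_j=x_pb(z_p)$. Thus $|x_p|\le e^{\pi\Lambda}\|\xi\|$ for every $p$. ∎

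**Proof of Lemma 14.** Part (i) follows from $v_{a+1}^*v_a=w$. For (ii) we multiply that kernel by the kernels of two systems on $\mathbb R^2$. In both, the only nonzero input map is $B_b$ and the only nonzero output map is $C_a$.

*The output clock.* Choose $\delta\in(0,\pi/2)$ with $\sin^2\delta=\eta/(1-\alpha^{\ell_a})$, so that $\eta\le\sin^2\delta\le1/2$. Let $v=(\cos\delta,\sin\delta)^\top$. Use the transition matrix $\operatorname{diag}(1,\alpha)$ in phase $a$, and $vv^\top$ in every other phase. A complete run of phase $a$ between two projections multiplies the state by

$$\cos^2\delta+\alpha^{\ell_a}\sin^2\delta=1-\eta.$$

Exactly $j$ runs of phase $a$ lie strictly between $r(s)$ and $r(t)$. Take $C_a=e_2^\top$. Take $B_b=v$ if $b\ne a$, and $B_b=e_1$ if $b=a$. The kernel is $\sin\delta\cdot\alpha^{i+1}(1-\eta)^j$, with an extra factor $\cos\delta$ if $b=a$.

*The input clock.* Define $\delta'$ and $v'$ in the same way from $\alpha'$ and $\ell_b$. Use $\operatorname{diag}(1,\alpha')$ in phase $b$, and $v'v'^\top$ in every other phase. Take $B_b=e_2$. Take $C_a=v'^\top$ if $a\ne b$, and $C_a=e_1^\top$ if $a=b$. Exactly $j$ intermediate runs have phase $b$. So the kernel is $\sin\delta'\cdot(\alpha')^l(1-\eta)^j$, with an extra factor $\cos\delta'$ if $a=b$.

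The constant in front of $\alpha^i(1-\eta)^j$ lies in $[\sqrt\eta/3,1]$, as does the constant in front of $(\alpha')^l(1-\eta)^j$. The kernel from (i) equals $w^{e+1}(w^m)^j$ with $e+1\le m$. The product of the three kernels has the stated form. ∎

## C Length Generalization

Write $\rho=\rho_m$. The comparator has zero loss in this appendix, so the Asymmetric-Regret equals the learner's total loss.

### C.1 The Upper Bound

Recall that $n=\lceil L^*/P\rceil=O(m\log T)$, so that $PT\rho^{2n}\le1$. The next lemma shows that $\Phi$ nearly erases the inputs outside the window.

**Lemma 15.** *We have $\sum_\nu|p_\nu|\le T^{O(1)}$, with an absolute exponent. Moreover, the errors $\epsilon_t=(\Phi y)_t-(\Phi y^{[t]})_t$ satisfy $\sum_t\epsilon_t^2=O(m^3\log^2T)$.*

**Proof of Theorem 9(a).** The context is $(n+2)P\le L^*+3P$. By Lemma 15, $\|Z_t\|\le T^{O(1)}$. Each update doubles $\det V$, so there are $O(D\log T)$ updates.

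Let $J_t$ be the minimum of the objective in step 3 after round $t$, with $J_{-1}=0$. It is nondecreasing in $t$. Theorem 7 applies to the truncated inputs with the same $M^*$ as for the full inputs. Therefore

$$|z_t-\langle M^*,Z_t\rangle|\le|\epsilon_t|+2T^{-K}\sum_\nu|p_\nu|.$$

For a large constant $K$, Lemma 15 now gives $J_{T-1}=O(m^3\log^2T)$.

It remains to compare the online loss with $J_{T-1}$. We use the determinant-doubling argument of Abbasi-Yadkori et al. (2011), with a block form of the ridge identity of Zhdanov and Kalnishkan (2010).

A round that triggers an update costs at most $4$. Consider a maximal stretch $t_0+1,\dots,t_1$ of other rounds. Let $Z$ have rows $Z_t^\top$, and let $\xi$ have entries $z_t-\langle M,Z_t\rangle$, over this stretch. Its loss is at most $\|\xi\|^2$, because clipping can only help. Since $M$ minimizes the objective at time $t_0$,

$$J_{t_1}-J_{t_0}=\min_\theta\big(\theta^\top V\theta+\|\xi-Z\theta\|^2\big)=\xi^\top(I+ZV^{-1}Z^\top)^{-1}\xi.$$

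All eigenvalues of $I+ZV^{-1}Z^\top$ are at least one, and their product is $\det V_{t_1}/\det V\le2$. Hence $\|\xi\|^2\le2(J_{t_1}-J_{t_0})$. Summing over the stretches, the total loss is at most $2J_{T-1}+O(D\log T)$. ∎

**Proof of Lemma 15.** For $m=2$, the polynomial $q(w^2)$ is a Chebyshev polynomial. So the zeros of $p$ lie in $[0,1]$, and $\sum_\nu|p_\nu|\le2^n$. For $m\ge3$, the set $\Omega_m$ contains the disc about $0$ of radius $\cos^m(\pi/m)\ge e^{-\pi^2/m}$. On that disc $|q|\le2$, and Cauchy's estimates give $\sum_\nu|p_\nu|\le4ne^{\pi^2n/m}$. Both bounds are $T^{O(1)}$.

Next we claim that

$$\max_{z\in\Omega_m}|1-z|\,|z|^\nu\le\frac{2m}{\nu+1}\qquad(\nu\ge0).\tag{5}$$

The case $\nu=0$ is clear. Otherwise, by the maximum principle and symmetry, we may take $z=w(\tau)^m$ with $\tau\le1/2$. Then (2) gives $|1-z|\le2\pi\tau$ and $|z|\le e^{-4\tau/m}$. So $|1-z||z|^\nu\le m/\nu$, which implies (5).

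An input at time $s<t-L$ has $j=j(t,s)\ge n+1$. Write $i=i(t)$. By (1), the coefficient of $u_s$ in $(\Phi y)_t$ is

$$C_a\,\Delta_i\;p(\Pi_a)\Pi_a^{\,j-n}\,F_{ab}A_b^{\,l(s)}B_b,$$

where $\Delta_0=A_a$ and $\Delta_i=(A_a-I)A_a^i$ for $i\ge1$. In both cases $\|\Delta_i\|\le1/(i+1)$.

The Faber bound gives $\max_{\Omega_m}|q|\le2\rho^{n-1}\le8\rho^n$. Apply Lemma 10 to $f(z)=q(z)(z-1)z^{j-n-1}$, and use (5), to get

$$\|p(\Pi_a)\Pi_a^{\,j-n}\|=O\left(\frac{m\rho^n}{j-n}\right).$$

At most $P$ times $s$ share one value of $j$. Therefore

$$|\epsilon_t|=O\left(\frac{mP\rho^n\log T}{i(t)+1}\right).$$

There are at most $2mT/P$ runs, and $\sum_i(i+1)^{-2}<2$. Hence $\sum_t\epsilon_t^2=O(m^3\log^2T\cdot PT\rho^{2n})=O(m^3\log^2T)$. ∎

### C.2 The Lower Bound

We construct a signal that stays invisible for longer than the context and then appears.

**Proof of Theorem 9(b).** Now let $n=\lfloor L/P\rfloor+2=O(m\log T)$.

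*Weights.* Choose points $\beta_q=w(\tau_q)^m$, for $q=0,\dots,n$, that maximize $\prod_{q<q'}|\beta_q-\beta_{q'}|$ over $\tau_q\in[0,1]$. By maximality in each point separately,

$$\prod_{q'\ne q}|\beta_q-\beta_{q'}|=\max_{w\in\partial Q_m}\prod_{q'\ne q}|w^m-\beta_{q'}|\ge\rho^n.$$

The last step is the capacity bound for a monic polynomial of degree $mn$. Put $c_q=\rho^n/\prod_{q'\ne q}(\beta_q-\beta_{q'})$, so that $|c_q|\le1$. The divided differences of $z^j$ give

$$\sum_qc_q\beta_q^{\,j}=\begin{cases}0,&0\le j<n,\\ \rho^n,&j=n,\\ \rho^n\sum_q\beta_q,&j=n+1.\end{cases}\tag{6}$$

*The system.* Take the direct sum of the transition matrices of Lemma 14(i) for $\tau_0,\dots,\tau_n$, and call the corresponding vectors $v_{q,a}$. Let $a$ be a longest phase, of length $\ell\ge P/m$. For inputs $u\in\mathbb C^{n+1}\cong\mathbb R^{2n+2}$, set

$$B_au=(u_qv_{q,a})_q,\qquad C_ax=(n+1)^{-1/2}\operatorname{Re}\sum_qv_{q,a}^*x_q.$$

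The input and output maps of all other phases are zero. In the absence of input, one period multiplies the $q$-th component by $\beta_q$.

*The inputs.* Divide time into trials of $n+2$ periods, numbered $0,\dots,n+1$. Each trial has an independent uniform sign $\zeta$. Let $\theta=\min\{1,1/(\ell\rho^n)\}$.

- Throughout phase $a$ of period $0$, apply the input $\zeta\theta(c_q)_q/\sqrt{n+1}$.
- Throughout phase $a$ of period $n+1$, apply $-\zeta\theta(c_q\beta_q^{n+1})_q/\sqrt{n+1}$. This drives the state linearly back to zero.

All other inputs are zero, and every input has norm at most one.

By (6), the outputs of the trial vanish until phase $a$ of period $n$. There they equal $\zeta\Delta$, where

$$\Delta=\frac{\min\{1,\ell\rho^n\}}{n+1}.$$

In the last period they are at most $(n+1)\Delta\le1$ in absolute value.

*The loss.* Let $t$ be the first round of phase $a$ in period $n$. The most recent nonzero input is more than $(n-1)P>L$ steps old, so the window at time $t$ contains only zeros. The predictor held just before the trial is independent of $\zeta$. On this window it errs by at least $\Delta$ with probability at least $1/2$. The expected loss of the trial is therefore at least

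$$\Delta^2\big(\tfrac12-\Pr[\text{the learner updates during the trial}]\big).$$

Since $(n+2)P\le L^*+4P\le T$, the number of trials is at least $T/(2(n+2)P)$. The permitted number of updates is at most a quarter of this. So the expected total loss is at least

$$\frac{T\Delta^2}{8(n+2)P}=\Omega\left(\frac TP\cdot\frac{\min\{1,P^2\rho^{2n}\}}{m^2n^3}\right).$$

Finally, $L\le(1-\varepsilon)L^*$ and $\rho\ge1/4$ give $\rho^{2n}\ge(PT)^{\varepsilon-1}/256$. Substituting this and $n=O(m\log T)$ completes the proof. ∎
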